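# Logarithmic Limits of Dynamic Robust Matrix Completion with Moving Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately the last of $d$ drifting low-rank matrices can be recovered when sparse corruptions may change from frame to frame, in the model of Wang, Gao and Wang. The matrices are $n\times n$, incoherent and of rank at most $r$, and they drift slowly enough to stay bounded. Entries are sampled at rate $p$ with Gaussian noise of known variance. Every row and column of a frame contains at most $k$ bounded corruptions, which do not depend on the noise or the sampling. Let $K=pk^2H/n$, where $H\le d$ is the length of history that the drift leaves usable. For $\log(nd)\lesssim k\lesssim n/r^2$ and $K\ge(r\log n)^{10}$, we prove that the minimax squared error per entry is of order
$$r\Big(\frac kn\cdot\frac{\log\log K}{\log K}\Big)^2,$$
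and we attain it in polynomial time. In this range, history removes the effect of the corruptions only at a logarithmic speed. For fixed $k$ and $r$, with more than $k$ samples per frame and the error measured on the worst column, the same law holds until $K=(n/p)^k$. Beyond that point we determine the error within a factor of order $\log^3 n$.

**Keywords:** robust matrix completion; temporal correlation; minimax lower bound; mean-shift contamination; moment matching

## 1 Introduction

Robust matrix completion recovers a low-rank matrix from a subset of its entries, some of which are wrong. Without noise, the recovery can be exact [1]. With noise, Refs. [2, 3] bound the squared error per entry of an $n\times n$ matrix with $s$ corruptions by a low-rank term plus a term of order $s/n^2$, up to logarithms. Ref. [4] removes the second term when the corruptions have random locations and random signs.

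When the data arrive as a sequence of correlated matrices, past frames can help to recover the current one. Ref. [5] models one low-rank factor as a random walk. Wang, Gao and Wang [6], following [7], add a sparse matrix to every frame and assume no relation between the sparse matrices of different frames. Their error bound contains terms that decrease with the number $d$ of frames, and a term of order $s/n^2$ that does not. This leaves open how much of the effect of the corruptions a long history can remove.

The closest results concern mean-shift contamination, where an outlier is shifted before the noise is added. For $N$ scalar samples with a small fraction $\gamma$ of unbounded shifts, Ref. [8] shows that the optimal squared error is of order $\gamma^2/\log(e\gamma^2N)$ when $\gamma^2N\ge1$. Ref. [9] treats one-sided shifts with Chebyshev polynomials, and Refs. [10, 11] treat vector means and general noise. The scale $\log\log N/\log N$ is known from Gaussian deconvolution with bounded support [12]. The rate $N^{-1/(4k+2)}$ is known for mixtures with $k+1$ components [12, 13]. These results do not cover an unknown low-rank structure, missing entries, drift, or a corruption budget for every row and column.

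This paper finds the minimax error in the model of [6], up to constant factors, when the budget $k$ per row and column lies between orders $\log(nd)$ and $n/r^2$ and the corruptions dominate the error. To our knowledge, the rate is new even for a single frame. For a fixed budget and the worst-column error, we also find where the logarithmic law ends. It lasts until about $(n/p)^{k+1}$ frames are usable, even if a whole frame contains only $k$ corruptions.

Section 2 describes the model. Section 3 states the results, Section 4 presents the algorithms, and Section 5 discusses what remains open. All proofs are in the appendices.

## 2 Model and Problem Formulation

We use the model of [6] with square matrices, scaled so that the measurement noise has variance one:
$$L^t=U(V^t)^T,\qquad V^t=V^{t-1}+\epsilon^t,\qquad Y^t=L^t+C^t+Z^t,\qquad t\le d. \tag{1}$$
Here $U\in\mathbb R^{n\times r}$ has orthonormal columns, and $\|U^Te_i\|_2^2\le\mu r/n$ for all $i$. The entries of $\epsilon^t$ ($t\ge2$) are $\mathcal N(0,\sigma_2^2)$, those of $Z^t$ are $\mathcal N(0,1)$, and all are independent.

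In each frame we observe $Y^t$ at $m\le n^2$ positions, drawn independently and uniformly with replacement. We write $p=m/n^2$. A position drawn twice in one frame returns the same value.

A *line* is a row or a column. Each $C^t$ satisfies $\|C^t\|_\infty\le\alpha$ and has at most $k$ nonzero entries in every line. This is a special case of the budget $s=kn$ in [6]. Some restriction on lines is needed, because a fully corrupted column cannot be recovered. The unknowns $U,V^1,C^1,\dots,C^d$ are deterministic, and all scalar parameters are known.

Ref. [6] assumes that the low-rank matrices are bounded and incoherent. Since they are random, we treat this assumption as an event. Let $\mathcal A$ be the event that, for all $t$, we have $\|L^t\|_\infty\le\alpha$ and the projector $P$ onto the row space of $L^t$ satisfies $\max_j\|Pe_j\|_2^2\le\mu r/n$.

The target is $L=L^d$. We consider the loss of [6] and the worst-column loss,
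$$\ell_F=\frac1{n^2}\|\hat L-L\|_F^2,\qquad \ell_{\rm col}=\frac1n\max_j\|(\hat L-L)e_j\|_2^2 .$$

**Definition 1** The minimax error $\mathcal R_F$ is the infimum of all $R$ for which some, possibly randomized, estimator satisfies $\mathbb P(\mathcal A\cap\{\ell_F>R\})\le1/4$ for every choice of the unknowns. The error $\mathcal R_{\rm col}$ is defined in the same way.

## 3 Results: Theoretical

### 3.1 Assumptions

Define
$$H=\min\Big\{d,\ \max\Big(1,\frac{k^2}{n\sigma_2^2}\Big)\Big\},\qquad K=\frac{pk^2H}{n},\qquad \Psi=r\Big(\frac kn\cdot\frac{\log\log K}{\log K}\Big)^2,$$
with $H=d$ when $\sigma_2=0$. The number $K$ is the ratio of $r(k/n)^2$ to the usual rate $rn/(Hm)$ for $Hm$ uncorrupted samples.

The positive constants $c$ and $C$ may change between occurrences and depend only on $\alpha$ and $\mu$. When $k$ and $r$ are said to be fixed, the constants may also depend on them. We assume:

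- (a) $\mu\ge3$, $n\ge C$ and $1\le k\le cn/r^2$.
- (b) $d\sigma_2^2\le cn/(r^3\log n)$.
- (c) $K\ge(r\log n)^{10}$.

Assumption (b) is used only in the lower bounds, where it makes $\mathcal A$ likely. Assumption (c) says that the corruptions, rather than the noise, limit the accuracy.

### 3.2 Minimax Recovery Error

**Theorem 1** *Assume (a)–(c). Then $\mathcal R_F\le C\Psi$ and $\mathcal R_{\rm col}\le Cr\Psi$, and Algorithm 1 attains both bounds in time polynomial in $n$ and $d$. If also $k\ge\log_2(96nd)$, then*
$$c\Psi\le\mathcal R_F\le C\Psi .$$

The next result treats a bounded number of corruptions per line.

**Theorem 2** *Fix $k$ and $r$. Assume (a)–(c) and $m\ge k+1$, and let $d_*=(n/p)^{k+1}$.*

*(i) If $K\le(n/p)^k$, then $c\Psi\le\mathcal R_{\rm col}\le C\Psi$.*

*(ii) If $K\ge(n/p)^k$, then*
$$\frac{c\,\Phi}{n^2\log^2n}\le\mathcal R_{\rm col}\le\frac{C\,\Phi\log n}{n^2},\qquad \Phi=\Big(\frac{d_*}{d}\Big)^{\frac1{2k+1}}+\big(d_*n\sigma_2^2\big)^{\frac1{2k+2}} .$$

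*The upper bounds are attained in polynomial time. The lower bounds hold even if every $C^t$ has at most $k$ nonzero entries in total.*

**The corruption term.** For $s=kn$, the bound in [6] contains a term of order $k/n$. Improving it to $r(k/n)^2$ is simple, because $\|C^t\|\le\alpha k$. Theorem 1 shows that the factor $(\log\log K/\log K)^2$ can be gained on top of this, and that no further gain is possible. The lower bound covers all estimators, and hence every choice of the weights in [6].

**The role of $d$.** Let $\sigma_2=0$, so that $K$ is proportional to $d$. Within the range of Theorem 1, reducing the error by a large constant factor requires raising $K$ to a constant power. By Theorem 2, a single corrupted entry per frame has the same effect on the worst column, from about $n/p$ frames until $(n/p)^2$ frames.

**The role of $m$.** The logarithmic law depends on $m$ and $H$ only through the total sample size $Hm$. The point where it ends depends on $Hm^{k+1}$. A few densely sampled frames can therefore be polynomially more accurate than many sparsely sampled frames with the same total number of samples.

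**A single frame.** Theorem 1 applies with $d=1$ and $K=pk^2/n$. For $r=1$, our hard instance has independent and identically distributed corruption locations. Thus random locations alone do not allow any estimator to reach the uncorrupted rate, which Ref. [4] obtains by also assuming random signs.

## 4 Algorithms for Recovery with Moving Corruptions

The algorithms maintain two pilot estimates. The pilot $L_c$ is accurate in every column, and $L_r$ is accurate in every row. A pilot $\tilde L$ and a fresh batch of data give a *sketch* $M$ of $L$. We describe column sketches, which use $\tilde L=L_c$. Row sketches are the transposed construction with $\tilde L=L_r$.

**Polynomial sketch.** For odd $D$, let
$$g_D(x)=\frac{3\alpha}D\sin\Big(D\arcsin\frac{x}{3\alpha}\Big).$$
This rescaled Chebyshev polynomial is close to $x$ near zero, and it is bounded by $3\alpha/D$ on $[-3\alpha,3\alpha]$. If the noise has variance $J$, an unbiased estimator of $g_D$ is the real polynomial $\psi_D(y)=\mathbb E\,g_D(y+\mathrm i\sqrt Jz)$, where $z\sim\mathcal N(0,1)$. Unbiased polynomial estimators, and their duality with moment matching, are standard tools in functional estimation [14, 15].

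For a batch of $q$ draws $(t,i,j)$, set
$$M=\tilde L+\frac{n^2}q\sum_{(t,i,j)}\mathrm{clip}_\tau\big(\psi_D(Y^t_{ij}-\tilde L_{ij})\big)\,e_ie_j^T . \tag{2}$$
Here $\mathrm{clip}_\tau$ projects onto $[-\tau,\tau]$, with $\tau=\kappa^2Dn/k$ and $\kappa=(C\sqrt{JD})^D$.

**Reweighted sketch.** Let $S_k$ be the $k$th elementary symmetric polynomial. Let $\pi_l$ be the probability that $l$ given entries are all sampled in one frame. Fix a level $0<\varepsilon\le1$. For frame $t$ and column $j$, let $O$ be the set of sampled rows. For $i\in O$ put $\hat x_i=Y^t_{ij}-\tilde L_{ij}$ and $\hat w_i=\hat x_i^2-1+\varepsilon^2/n$. Define
$$G^t_{ij}=\frac{\mathbf 1\{i\in O\}\,\hat x_i\,S_k(\hat w_{O\setminus i})}{\pi_{k+1}},\qquad \Delta^t_j=\frac{S_k(\hat w_O)}{\pi_k},\qquad Me_j=\tilde Le_j+\frac{\bar Ge_j}{\bar\Delta_j}. \tag{3}$$
Bars denote averages over the frames of the batch, and a ratio with zero denominator is set to zero. In expectation, the weights select $k$ suspicious entries and leave them out. The inequality behind this selection is borrowed from volume sampling [16].

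**One round.** Let $\|A\|_{\rm col}=\max_j\|Ae_j\|_2$, and define
$$\mathcal W=\{W:\|W\|\le1,\ \|W\|_{\rm col}\le\sqrt{\mu r/n}\},\qquad \|A\|_\diamond^2=\max_{X\succeq0,\ X_{jj}\le1/n}\operatorname{tr}(AXA^T).$$
A round uses two fresh batches. It forms a row sketch $M_r$ from the first and a column sketch $M_c$ from the second. It then sets
$$W\in\arg\min_{W\in\mathcal W}\|(I-W)M_r\|_\diamond,\qquad L_c\leftarrow\mathrm{clip}_\alpha(WM_c). \tag{4}$$
The pilot $L_r$ is updated simultaneously by the transposed rule. By duality, the minimization in (4) is a semidefinite program.

**Algorithm 1**

1. Let $D_*$ be the largest power of 3 not exceeding $\max(1,c\log K/\log\log K)$. Put $J=2(1+\log_3D_*)$ and $h=\lceil H/\sqrt K\rceil$.
2. Split the draws of the last $h$ frames, by their indices, into $J$ batches of size $\lfloor hm/J\rfloor$.
3. For each observed entry of each frame, generate independent standard normal $z_1,\dots,z_J$ with average $\bar z$. In batch $l$, add $\sqrt J(z_l-\bar z)$ to that entry.
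4. Starting from $L_c=L_r=0$, run one round with sketch (2) for each $D=1,3,9,\dots,D_*$.
5. Return $L_c$.

Step 3 is Gaussian data fission [17]. The noises of batches $l$ and $l'$ have covariance $J\mathbf 1\{l=l'\}$, so the batches are independent given the path of $V^t$.

For Theorem 2(ii), we run one round with $D=1$. We then run rounds with sketch (3) on separate frames, halving $\varepsilon$ each time. Appendix C gives the batch sizes.

## 5 Conclusion and Discussion

In the range of Theorem 1, the corruption term of dynamic robust matrix completion can be improved from $k/n$ to $\Psi$, and no further. For fixed $k$ and $r$, Theorem 2 locates the end of this logarithmic regime for the worst-column loss.

Two gaps remain. We have no matching lower bound when $k$ grows more slowly than $\log(nd)$. For fixed $k$, Theorem 2 controls the Frobenius loss only through $\mathcal R_{\rm col}/n\le\mathcal R_F\le\mathcal R_{\rm col}$. In addition, our algorithms rely on exactly Gaussian noise of known variance, and we make no claim about their practical performance.

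## Appendix A: Notations

We write $\|A\|$ for the spectral norm and $\|X\|_{L^4}=(\mathbb EX^4)^{1/4}$. The vector $w_O$ keeps the coordinates in $O$, and $w_{-i}$ omits coordinate $i$. For a multi-index $\beta$, we write $|\beta|=\sum_i\beta_i$ and $\beta!=\prod_i\beta_i!$. Throughout, $b=\lfloor n/r\rfloor\ge n/(2r)$ and $0<\rho\le\min(1,\alpha/2)$.

## Appendix B: Proof of the lower bounds

Fix $b$ matrix positions, and let $O\subset\{1,\dots,b\}$ index those sampled in one frame. Then $\mathbb P(I\subset O)\le p^{|I|}$ for every set $I$. For $x\sim Q$ and an independent $z\sim\mathcal N(0,I_b)$, define
$$\mathcal K(Q)=\mathbb E_O\,\mathrm{KL}\big((x+z)_O\,\big\|\,(-x+z)_O\big).$$
A *$\delta$-family* is a collection of laws $Q_a$ on $[-\rho,\rho]^b$, for $0\le a\le\delta$, in which $Q_0$ is the point mass at zero. A coordinate of $x\sim Q_a$ is *corrupted* if it differs from $a$.

**Lemma 1** *Let $\delta\le\alpha/(60\sqrt r)$ and let $h\ge1$ be an integer. Suppose that a $\delta$-family satisfies $h\mathcal K(Q_a)\le1/16$ for all $a$, and that*
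$$d\le h\quad\text{or}\quad 32b\delta^2\le h\sigma_2^2. \tag{5}$$

*(i) Suppose that the coordinates are independent, that each is corrupted with probability at most $k/(6b)$, and that $k\ge\log_2(96nd)$. Then $\mathcal R_F\ge rb^2\delta^2/(16n^2)$.*

*(ii) If at most $k$ coordinates are corrupted almost surely, then $\mathcal R_{\rm col}\ge b\delta^2/n$, even with at most $k$ corruptions per frame.*

**Lemma 2** *For an integer $D\ge1$ and $\delta=\rho k/(12bD)$, there is a $\delta$-family of the type in Lemma 1(i) with $\mathcal K(Q_a)\le Cpk^2/(b\,D!)$.*

**Lemma 3** *Fix $k$ and $r$. For an integer $D\ge2k+1$ and $\delta=c\rho/(bD)$, there is a $\delta$-family of the type in Lemma 1(ii) with*
$$\mathcal K(Q_a)\le C\rho^{4k+2}\,\frac pn\Big[\Big(\frac pn\Big)^k+\frac{k^D}{D!}\Big].$$

In both lemmas $\delta\le\rho k/(12b)$, so (a) gives $\delta\le\alpha/(60\sqrt r)$.

**Theorems 1 and 2(i).** Take $h=\lceil rH\rceil$ and $D=\lceil C\log K/\log\log K\rceil$. If $d>h$, then $H\ge k^2/(n\sigma_2^2)$. In that case $32b\delta^2\le rk^2/n\le h\sigma_2^2$, so (5) always holds.

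For Theorem 1, use Lemma 2 with $\rho=\min(1,\alpha/2)$. Then $h\mathcal K(Q_a)\le Cr^2K/D!\le1/16$, by (c). Lemma 1(i) gives $\mathcal R_F\ge crk^2/(nD)^2\ge c\Psi$.

For Theorem 2(i), use Lemma 3 with $\rho$ a small constant. Since $hp/n\le CK\le C(n/p)^k$,
$$h\mathcal K(Q_a)\le C\rho^{4k+2}\big(1+Kk^D/D!\big)\le1/16.$$
Lemma 1(ii) gives $\mathcal R_{\rm col}\ge c\Psi$.

**Theorem 2(ii).** Here $H\ge d_*/k^2>1$, so $\Phi\le C$. Since $p\ge n^{-2}$, the choice $D=\lceil C\log n\rceil$ in Lemma 3 gives $\mathcal K(Q_a)\le C_1\rho^{4k+2}/d_*$. For a small constant $c_0$, take
$$\rho^2=c_0\Phi,\qquad h=\Big\lfloor \frac{d_*\rho^{-4k-2}}{16C_1}\Big\rfloor\ge\frac{d_*\rho^{-4k-2}}{32C_1}.$$
If $d>h$, then $(d_*/d)^{1/(2k+1)}\le\Phi/2$, and hence $d_*n\sigma_2^2\ge(\Phi/2)^{2k+2}$. It follows that
$$h\sigma_2^2\ge\frac{\rho^2(2c_0)^{-2k-2}}{32C_1n}\ge32b\delta^2 .$$
Thus (5) holds, and Lemma 1(ii) gives $\mathcal R_{\rm col}\ge c\Phi/(n\log n)^2$. ∎

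## Appendix C: Proof of the upper bounds

We condition on a path in $\mathcal A$ and on all earlier batches. A column sketch $M$ is *$\eta$-accurate for $W$* if $M=L+B+N$ with
$$\max_j\|Be_j\|_1\le\eta,\qquad\|N\|\le\eta,\qquad\|WN\|_{\rm col}\le\eta\sqrt{\mu r/n}.$$
When no $W$ is named, the last condition is omitted. The definition, and the three lemmas below, transpose to row sketches.

**Lemma 4** *In (4), suppose that $M_r$ is $\eta$-accurate and $M_c$ is $\eta$-accurate for $W$. Then the new pilot satisfies*
$$\|L_c-L\|_F\le8\sqrt{\mu r}\,\eta,\qquad\|L_c-L\|_{\rm col}\le8\mu r\eta/\sqrt n .$$

**Lemma 5** *In (2), suppose that either $D=1$ and $\tilde L=0$, or $\|\tilde L\|_\infty\le\alpha$ and $\|\tilde L-L\|_{\rm col}\le\sqrt k/D$. Suppose that $\|L^t-L\|_{\rm col}\le k/(D\sqrt n)$ throughout the batch, and that $q\ge\Lambda\kappa^2D^2n^3\log^2n/k^2$ with $\Lambda\ge1$. Then, for each fixed $W\in\mathcal W$, the sketch is $(Ck/D)$-accurate for $W$ with probability at least $1-C/\Lambda$.*

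**Lemma 6** *Fix $k$ and $r$, and let $m\ge k+1$. In (3), suppose that $\|\tilde L-L\|_{\rm col}\le\varepsilon$ and that $\|L^t-L\|_{\rm col}\le\varepsilon/\sqrt n$ throughout the batch. Let the batch contain at least $\Lambda d_*\varepsilon^{-4k-2}\log^2n$ frames, with $\Lambda\ge1$. Then, for each fixed $W\in\mathcal W$, the sketch is $C\varepsilon$-accurate for $W$ with probability at least $1-C/\Lambda$.*

The matrix $W$ in (4) is independent of the second batch, so it counts as fixed. We also need a bound on the drift. By Lemma 9 and the incoherence of $U$, with probability at least $1-1/n$ every line of $L^t-L$, for $t>d-h$, has squared norm at most
$$Cr^2\sigma_2^2(h-1)\log n. \tag{6}$$

**Theorems 1 and 2(i).** In Algorithm 1 we have $\sigma_2^2(h-1)\le k^2/(n\sqrt K)$ and $hm\ge\sqrt K\,n^3/k^2$. Assumption (c) gives $(r\log n)^2\le K^{1/5}$. If the constant in Step 1 is small, then also $J^2\kappa^2D_*^2\le K^{1/5}$ in every round. Hence (6) is at most $k^2/(nD_*^2)$, and Lemma 5 applies with $\Lambda$ equal to a large constant times $J$. The total failure probability is below $1/4$.

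By Lemma 4 and (a), the round with degree $D$ returns pilots whose line errors are at most
$$\frac{Crk}{D\sqrt n}\le\frac{\sqrt k}{3D}.$$
This is the hypothesis needed for the next round. In the last round $\eta=Ck/D_*$, and Lemma 4 gives $\ell_F\le C\Psi$ and $\ell_{\rm col}\le Cr\Psi$.

**Theorem 2(ii).** Put $\varepsilon^2=C_0\Phi\log n$, where $C_0$ is a large constant. If $\varepsilon>1$, Algorithm 1 already gives $\ell_{\rm col}\le C/n^2\le C\varepsilon^2/n^2$.

Otherwise, let $\varepsilon_j=2^j\varepsilon$, and choose $j_*$ so that $\varepsilon_{j_*}\in(1/2,1]$. Run one polynomial round with $D=1$ and $J=2$ on the last $\lceil d_*\rceil$ frames. Then, for $j=j_*,\dots,0$, run a reweighted round at level $\varepsilon_j$. Each of its two batches consists of the most recent
$$\big\lceil2^j\Lambda d_*\varepsilon_j^{-4k-2}\log^2n\big\rceil$$
unused frames, where $\Lambda$ is a large constant.

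The total number of frames used is $h\le Cd_*\varepsilon^{-4k-2}\log^2n$. We have $\Phi^{2k+1}\ge d_*/d$ and $\Phi^{2k+2}\ge d_*n\sigma_2^2$. For large $C_0$, these imply that $h\le d$ and that (6) is at most $\varepsilon^2/n$.

The first round has $q\ge n^4/4$, so by Lemmas 4 and 5 it returns line errors at most $C/\sqrt n\le1/2$. By Lemmas 4 and 6, round $j$ returns line errors at most $C\varepsilon_j/\sqrt n\le\varepsilon_j/2$, except with probability $C2^{-j}/\Lambda$. The failure probabilities sum to less than $1/4$, and the final loss satisfies $\ell_{\rm col}\le C\varepsilon^2/n^2$. ∎

## Appendix D: Proof of Lemma 1

*The instances.* Let $I_1,\dots,I_r$ be consecutive blocks of $b$ indices, and let $l(j)$ be the block containing $j$. Let the $l$th column of $U$ be $\mathbf 1_{I_l}/\sqrt b$. Put $\mathcal J=I_1\cup\dots\cup I_r$ in case (i), and $\mathcal J=\{1\}$ in case (ii).

If $d\le h$, set $\delta_t=\delta$ for all $t$. Otherwise set $\delta_t=\delta\max\{0,1-(d-t)/h\}$. Draw independent uniform signs $\xi_j$ for $j\in\mathcal J$, and define
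$$\Xi=\sqrt b\sum_{j\in\mathcal J}\xi_je_je_{l(j)}^T,\qquad V^1=\frac{\alpha b}2U+\delta_1\Xi .$$
For each $t$ and each $j\in\mathcal J$, draw $x^{t,j}\sim Q_{\delta_t}$ independently. Column $j$ of $C^t$ equals $\xi_j(x^{t,j}-\delta_t\mathbf 1)$ on the rows $I_{l(j)}$, and all other entries of $C^t$ are zero. These choices are independent of the drift, the noise and the sampling.

*Admissibility.* We have $\|C^t\|_\infty\le\rho+\delta\le\alpha$. In case (ii), each frame has at most $k$ corruptions. In case (i), a given line exceeds its budget with probability at most $\binom bk(k/6b)^k\le2^{-k}$. Hence all budgets hold with probability at least $47/48$.

By (b) and Lemma 9, with probability at least $47/48$ every row of every $V^t-\frac{\alpha b}2U$ has norm at most $\alpha b/(20\sqrt n)$. The smallest singular value of $V^t$ is then at least $0.9\,\alpha b/2$, and its rows have norm at most $1.1\,\alpha\sqrt b/2$. Therefore $\|L^t\|_\infty\le\alpha$ and $\|Pe_j\|_2^2\le(11/9)^2/b\le3r/n$, so $\mathcal A$ holds.

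*Testing.* Reveal the whole path $A^t=V^t-\delta_t\Xi$ to the estimator. The matrix $Y^t-U(A^t)^T$ is then standard Gaussian noise, plus $\xi_jx^{t,j}$ on the block of each column $j\in\mathcal J$.

Flip one sign $\xi_j$. If $d\le h$, the law of $(A^t)$ does not change. Otherwise, the means of $h$ scalar increments change by $2\sqrt b\,\delta/h$. By (5), this costs a divergence of $2b\delta^2/(h\sigma_2^2)\le1/16$.

Given $(A^t)$, the flip affects only one block in at most $h$ frames, which costs at most another $1/16$. By Pinsker's inequality, the total variation distance is at most $1/4$. Every estimate of $\xi_j$ is therefore wrong with probability at least $3/8$.

Estimate $\xi_j$ by the sign of the sum of $\hat L-U(A^d)^T$ over the block of column $j$. On that block, $L-U(A^d)^T=\xi_j\delta\mathbf 1$. A wrong sign thus forces a squared error of at least $b\delta^2$ in column $j$.

The expected fraction of wrong signs is at least $3/8$, so this fraction is at least $1/16$ with probability at least $1/3$. Removing the two exceptional events leaves probability at least $7/24>1/4$. Averaging over the signs and the $x^{t,j}$ yields a deterministic admissible instance with the same property. This proves both claims. ∎

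## Appendix E: Proofs of Lemmas 2 and 3

We use two standard devices. The first is the Hermite expansion, as in [12]. Let $x$ be a bounded random vector with mean zero and moments $m_\beta=\mathbb Ex^\beta$. The densities of $\pm x+z$ relative to the standard Gaussian are
$$f_\pm(y)=\mathbb E\,e^{\pm\langle x,y\rangle-\|x\|_2^2/2}=\sum_\beta(\pm1)^{|\beta|}m_\beta\,\mathrm{He}_\beta(y)/\beta! .$$
Jensen's inequality gives $f_-\ge e^{-\mathbb E\|x\|_2^2/2}$. Since $\mathrm{KL}\le\chi^2$, orthogonality yields
$$\mathrm{KL}(x+z\,\|\,{-x}+z)\le4e^{\mathbb E\|x\|_2^2/2}\sum_{|\beta|\text{ odd}}m_\beta^2/\beta! . \tag{7}$$

For the second device, let $0<a\le\rho/2$. By Bernstein's inequality, every polynomial $f$ of degree at most $D$ satisfies
$$\tfrac12|f(a)-f(-a)|\le(2Da/\rho)\sup_{[-\rho,\rho]}|f| .$$
By the Hahn–Banach and Riesz theorems, the functional $f\mapsto\frac12(f(a)-f(-a))$ is represented on these polynomials by a signed measure $\zeta$ on $[-\rho,\rho]$ of total variation at most $2Da/\rho$. Replace $\zeta$ by its odd part, and let $\nu$ be $|\zeta|$ normalized to mass one. Then $\nu$ is symmetric, and
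$$|\zeta|\le(2Da/\rho)\,\nu,\qquad\int x^j\,d\zeta=a^j\,\mathbf 1\{j\text{ odd}\}\quad(0\le j\le D). \tag{8}$$
Let $\mathsf e$ denote the point mass at $a$.

**Proof of Lemma 2.** Put $\lambda=k/(6b)$. Let the coordinates be independent with law
$$(1-\lambda)(\mathsf e-\zeta)+\lambda\nu .$$
By (8) we have $|\zeta|\le\lambda\nu$, so this is a probability measure with mass at least $1-\lambda$ at $a$. Its odd moments up to order $D$ vanish. All its moments of positive order are at most $a+\lambda\le2\lambda$ in absolute value.

By (7), each sampled coordinate contributes a divergence of at most $C\lambda^2/D!$. The claim follows from $\mathbb E|O|\le pb$. ∎

**Proof of Lemma 3.** Define coefficients $\gamma_{l,i}$ by the polynomial identity
$$P_l(o):=\prod_{j=1}^l\Big(1-\frac o{2j-1}\Big)=\sum_{i=0}^l\gamma_{l,i}\binom oi .$$
In particular, $\gamma_{l,0}=1$. Let $\theta$ be a small constant, $\lambda=\theta/b$ and $\delta=\theta^2\rho/(2bD)$. Put $\nu_0=\nu+\zeta-\mathsf e$, and define
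$$Q_a=\sum_{\substack{A\cap B=\emptyset\\|A|+|B|\le k}}\lambda^{|A|}\gamma_{k-|A|,|B|}\;\nu_0^{\otimes A}\otimes\zeta^{\otimes B}\otimes\mathsf e^{\otimes(A\cup B)^c},$$
where $A,B\subset\{1,\dots,b\}$. This signed measure is exchangeable and corrupts at most $k$ coordinates. It has mass one, because $\nu_0$ and $\zeta$ have mass zero.

*Positivity.* Let $f=d\zeta/d\nu$, so that $|f|\le\theta\lambda$. Expanding each $\nu_0$ as $(\nu+\zeta)-\mathsf e$ gives $Q_a=\sum_{|S|\le k}\phi_S\,\nu^{\otimes S}\otimes\mathsf e^{\otimes S^c}$, where
$$\phi_S=\sum_{B\subset S}\sum_{j=0}^{k-|S|}(-1)^j\binom{b-|S|}j\lambda^{|S|-|B|+j}\gamma_{k-|S|+|B|-j,\,|B|}\prod_{i\in S\setminus B}(1+f(x_i))\prod_{i\in B}f(x_i).$$
The term with $B=\emptyset$ and $j=0$ is at least $\lambda^{|S|}(1-\theta)^k$. There are at most $C$ other terms, and each has absolute value at most $C\lambda^{|S|}\theta^{j+|B|}$. Hence $\phi_S\ge0$ when $\theta$ is small.

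*Vanishing moments.* Let $|\beta|\le D$ be odd. The number $o$ of odd exponents in $\beta$ is then odd. By (8), $\int x^jd\nu_0=0$ when $j\le D$ is zero or odd. Therefore
$$m_\beta=\sum_A\lambda^{|A|}\Big(\prod_{i\in A}\int x^{\beta_i}d\nu_0\Big)\,a^{\sum_{i\notin A}\beta_i}\,P_{k-|A|}(o),$$
where $A$ ranges over sets of at most $k$ coordinates whose exponents are even and positive.

If $|\beta|\le2k-1$, then $o\le2(k-|A|)-1$. If $\beta$ has at most $k$ nonzero exponents, then $1\le o\le k-|A|$. In both cases $P_{k-|A|}(o)=0$ for every $A$, so $m_\beta=0$. In particular, $x$ has mean zero.

*Remaining moments.* By exchangeability, $j$ given coordinates are all corrupted with probability at most $(k/b)^j$. Also $|x_i|\le\rho\,(1/b+\mathbf 1\{i\text{ is corrupted}\})$. If $\beta$ has $l$ nonzero exponents, it follows that
$$|m_\beta|\le\rho^{|\beta|}\big((k+1)/b\big)^l.$$
There are at most $b^l/l!$ supports of size $l$, and each lies in $O$ with probability at most $p^l$. On a given support, $\sum_{|\beta|=j}1/\beta!\le l^j/j!$. Moreover, $\|x\|_2^2\le k+1$. With $u=(k+1)^2p/b\le1$, inequality (7) gives
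$$\mathcal K(Q_a)\le C\Big(\sum_{l\ge k+1,\ j\ge2k+1}+\sum_{1\le l\le k,\ j>D}\Big)\frac{u^l\rho^{2j}l^j}{l!\,j!}\le C\rho^{4k+2}\Big(u^{k+1}+u\frac{k^D}{D!}\Big).\qquad∎$$

## Appendix F: Proof of Lemma 4

A feasible $X$ in the definition of $\|\cdot\|_\diamond$ has trace at most one and entries at most $1/n$ in absolute value. Hence $\|A\|_\diamond$ is bounded both by $\|A\|$ and by the largest $\ell_1$ norm of a row of $A$. Thus $\|M_r-L\|_\diamond\le2\eta$.

Since $UU^T\in\mathcal W$ and $UU^TL=L$, the minimum in (4) is at most $2\eta$. Since $\|I-W\|\le2$, we obtain $\|(I-W)L\|_\diamond\le6\eta$.

The matrix $X=P/(\mu r)$ is feasible, and $L=LP$. Therefore
$$\|(I-W)L\|_F\le6\sqrt{\mu r}\,\eta,\qquad\|(I-W)Le_j\|_2\le\|(I-W)L\|_F\,\|Pe_j\|_2\le6\mu r\eta/\sqrt n .$$
Finally, every column of $W(M_c-L)$ has norm at most $2\eta\sqrt{\mu r/n}$, and clipping does not increase the error of any entry. ∎

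## Appendix G: Proof of Lemma 5

*The polynomial.* We have $|\sin u-u|\le u^2/2$, and $|\arcsin y-y|\le y^2$ for $|y|\le1$. Hence, on $[-3\alpha,3\alpha]$,
$$|g_D(x)|\le C/D,\qquad|g_D(x)-x|\le CDx^2. \tag{9}$$
For independent standard normal $z$ and $z'$, all positive powers of $z+\mathrm iz'$ have mean zero. Thus $\mathbb E\psi_D(x+\sqrt Jz)=g_D(x)$. The Chebyshev polynomial of degree $D$ is bounded by $(1+2|y|)^D$ at every complex $y$. This gives $\|\psi_D(x+\sqrt Jz)\|_{L^4}\le\kappa$ for $|x|\le3\alpha$.

*Bias.* Let $F^t_{ij}$ be the clipped value in (2), defined for all entries. Let $\omega_t\le n^2/q$ be the fraction of the batch that comes from frame $t$. Then
$$\mathbb EM=L+E+B,\qquad E=\sum_t\omega_t(L^t-L),\qquad B=\sum_t\omega_t\big(\mathbb EF^t-(L^t-\tilde L)\big).$$
The drift satisfies $\|E\|_{\rm col}\le k/(D\sqrt n)$ and $\|E\|\le k/D$, so it can be included in $N$. Clipping changes each mean by at most $\kappa^2/\tau=k/(Dn)$.

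If $D=1$, the rest of $B$ is $\sum_t\omega_tC^t$. Otherwise, the vector $a=(L^t-\tilde L)e_j$ has norm at most $2\sqrt k/D$. By (9), the clean entries of frame $t$ contribute at most $CD\|a\|_2^2$ to the $\ell_1$ norm. The corrupted entries contribute at most $Ck/D+\sqrt k\|a\|_2$. In all cases $\|Be_j\|_1\le Ck/D$.

*Fluctuation.* Let $\Gamma(A)$ be either $A$ itself, or the block-diagonal matrix with blocks $\sqrt{n/(\mu r)}\,WAe_j$ for $j\le n$. It suffices to show that $\mathbb E\|\Gamma(M-\mathbb EM)\|^2\le Ck^2/(\Lambda D^2)$ in both cases.

The matrices $\Gamma_{ij}=\Gamma(e_ie_j^T)$ have norm at most one. For weights $v_{ij}\ge0$, both $\sum v_{ij}\Gamma_{ij}\Gamma_{ij}^T$ and $\sum v_{ij}\Gamma_{ij}^T\Gamma_{ij}$ have norm at most the largest line sum of $(v_{ij})$.

Given all $F^t$, the matrix $\Gamma(M-\mathbb E[M\mid F])$ is a sum of $q$ independent centered terms of norm at most $2n^2\tau/q$. Its variance parameter is at most $n^2/q$ times the largest line sum of $\sum_t\omega_t(F^t_{ij})^2$. Each of the $2n$ line sums has mean at most $n\kappa^2$ and variance at most $n\kappa^4$. Their expected maximum is therefore at most $3n\kappa^2$.

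The matrix $\Gamma(\mathbb E[M\mid F]-\mathbb EM)$ is a sum of independent centered terms indexed by $(t,i,j)$. They have norm at most $2n^2\tau/q$, and the variance parameter is at most $n\kappa^2\sum_t\omega_t^2\le n^3\kappa^2/q$. Applying Lemma 7 to both sums gives
$$\mathbb E\|\Gamma(M-\mathbb EM)\|^2\le C\log^2n\Big(\frac{n^3\kappa^2}q+\frac{n^4\tau^2}{q^2}\Big)\le\frac{Ck^2}{\Lambda D^2}.$$
Markov's inequality completes the proof. ∎

## Appendix H: Proof of Lemma 6

*Bias.* Fix a frame $t$ and a column $j$. Put
$$a=(L^t-\tilde L)e_j,\qquad x=a+C^te_j,\qquad w_i=x_i^2+\varepsilon^2/n.$$
Then $\|a\|_2\le2\varepsilon$, and $\|x\|_2$ and $\|w\|_1$ are at most $C$. By independence,
$$\mathbb EG^t_{ij}=x_iS_k(w_{-i}),\qquad\mathbb E\Delta^t_j=S_k(w)\ge(\varepsilon^2/k)^k .$$

Let $\theta_i=S_k(w_{-i})/S_k(w)\in[0,1]$, so that $\sum_i(1-\theta_i)=k$. Let $I$ be the support of $C^te_j$. Every set of $k+1$ indices contains one outside $I$, and $\sum_{i\notin I}w_i\le5\varepsilon^2$. Hence
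$$\sum_iw_i\theta_i=(k+1)\frac{S_{k+1}(w)}{S_k(w)}\le5(k+1)\varepsilon^2 .$$
By the Cauchy–Schwarz inequality,
$$\sum_i|x_i\theta_i-a_i|\le\sum_{i\notin I}|a_i|(1-\theta_i)+\sum_{i\in I}|a_i|+\sum_{i\in I}|x_i|\theta_i\le8k\varepsilon .$$
The vector $y_j=\mathbb E\bar Ge_j/\mathbb E\bar\Delta_j$ is a convex combination, over the frames, of the vectors $(x_i\theta_i)_i$. Therefore
$$\tilde Le_j+y_j=Le_j+B_j+E_j,\qquad\|B_j\|_1\le8k\varepsilon,\quad\|E_j\|_2\le\varepsilon/\sqrt n,\quad\|y_j\|_2\le C\varepsilon. \tag{10}$$

*Moments in one frame.* Write $\pi=\pi_{k+1}$ and $v=n^k/\pi$. Considering the event that $k+1$ given entries are each drawn exactly once gives $\pi\ge cp^{k+1}$. Thus $v\le Cd_*/n$.

Fix a vector $u$ and condition on $O$. If $|O|\le k$, then $G^te_j=0$. Otherwise, write $\hat x_i=x_i+z_i$ and $\hat w_i=w_i+\xi_i$, where $z_i$ and $\xi_i$ are centered and have $L^4$ norms at most $C$. Expanding the products gives $\pi\langle u,G^te_j\rangle=\sum_Af_A$, over sets $A\subset O$ with $|A|\le k+1$, where
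$$f_A=\mathbf 1\{|A|\le k\}\sum_{i\in O\setminus A}c_{A,i}\,u_ix_i\prod_{l\in A}\xi_l+\sum_{i\in A}c_{A\setminus i,i}\,u_iz_i\prod_{l\in A\setminus i}\xi_l$$
and $c_{A,i}=S_{k-|A|}(w_{O\setminus(A\cup i)})\in[0,C]$.

We have $\|f_A\|_{L^4}^2\le C\|u_O\|_2^2\mathbf 1\{|A|\le k\}+C\|u_A\|_2^2$. Conditionally on $O$, Lemma 8 then gives
$$\|\pi\langle u,G^te_j\rangle\|_{L^4}^2\le C\|u_O\|_2^2\binom{|O|-1}k .$$
The right side is at most $Cn^k\|u\|_2^2$, and its expectation is at most $Cn^k\pi\|u\|_2^2$. Consequently,
$$\mathbb E\langle u,G^te_j\rangle^2\le Cv\|u\|_2^2,\qquad\mathbb E\langle u,G^te_j\rangle^4\le Cv^2\|u\|_2^4/\pi. \tag{11}$$

The same expansion gives $\|\pi_k\Delta^t_j\|_{L^4}^2\le C\binom{|O|}k$ conditionally on $O$. Since $\pi_k\ge\pi$, we obtain $\mathbb E(\Delta^t_j)^2\le Cv$ and $\mathbb E(\Delta^t_j)^4\le Cv^2/\pi$.

By (11), $\|\mathbb EG^t(G^t)^T\|\le Cnv$. Given the sampled positions, the columns of $G^t$ are independent. The conditional mean of column $j$ has squared norm at most $C\pi^{-2}\|x_O\|_2^2\binom{|O|-1}k$, whose expectation is at most $Cv$. Splitting $\mathbb E\|G^tu\|_2^2$ into conditional mean and conditional variance gives $\|\mathbb E(G^t)^TG^t\|\le Cnv$ as well.

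*Fluctuation.* Let $h$ be the number of frames in the batch, so that $h\pi\ge cn^2$. We apply Lemma 7 to the centered versions of three families: the matrices $G^t$, the block-diagonal matrices with blocks $WG^te_j$, and the diagonal matrices with entries $\Delta^t_j$.

Since $\|W\|_F^2\le\mu r$, the variance parameters are at most $Chnv$, $Chv$ and $Chv$. For the other term of Lemma 7, we use $\mathbb E\max_t\|X_t\|^2\le(\sum_t\mathbb E\|X_t\|^4)^{1/2}$. By the fourth-moment bounds, this is at most $Cn^2v\sqrt{h/\pi}\le Chnv$ for the first family. It is at most $Cv\sqrt{hn/\pi}\le Chv$ for the other two.

Now $v\log^2n/h\le C\varepsilon^{4k+2}/(n\Lambda)$. By Markov's inequality, with probability at least $1-C/\Lambda$,
$$\|\bar G-\mathbb E\bar G\|\le\varepsilon^{2k+1},\qquad\|W(\bar G-\mathbb E\bar G)\|_{\rm col}\le\frac{\varepsilon^{2k+1}}{\sqrt n},\qquad\max_j|\bar\Delta_j-\mathbb E\bar\Delta_j|\le\frac{\varepsilon^{2k+1}}{\sqrt n}.$$
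On this event, $\bar\Delta_j\ge c\varepsilon^{2k}$ for all $j$. By (10), $M=L+B+N$, where $Be_j=B_j$ and
$$Ne_j=E_j+\frac{(\bar G-\mathbb E\bar G)e_j-(\bar\Delta_j-\mathbb E\bar\Delta_j)\,y_j}{\bar\Delta_j}.$$
Hence $\|N\|\le C\varepsilon$ and $\|WN\|_{\rm col}\le C\varepsilon/\sqrt n$. ∎

## Appendix I: Additional auxiliary lemmas

**Lemma 7** (from Theorem I in [18]) *Let $X_t$ be independent centered $d_1\times d_2$ random matrices, with variance parameter $\sigma^2=\max\{\|\sum_t\mathbb EX_tX_t^T\|,\|\sum_t\mathbb EX_t^TX_t\|\}$. Then, for an absolute constant $C$,*
$$\mathbb E\Big\|\sum_tX_t\Big\|^2\le C\log^2(d_1+d_2)\Big(\sigma^2+\mathbb E\max_t\|X_t\|^2\Big).$$

**Lemma 8** *Let $z_1,\dots,z_n$ be independent. Let $f_A$ be a function of $(z_i)_{i\in A}$ that has mean zero in each of these variables separately. Then $\|\sum_Af_A\|_{L^4}^2\le\sum_A3^{|A|}\|f_A\|_{L^4}^2$.*

*Proof.* By [19], $\|X+Y\|_{L^4}^2\le\|X\|_{L^4}^2+3\|Y\|_{L^4}^2$ whenever $\mathbb E[Y\mid X]=0$. Apply this with $Y=\sum_{A\ni n}f_A$ and $X$ the sum of the other terms. Then repeat on both parts for the indices $n-1,\dots,1$. ∎

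**Lemma 9** *Let $t_0\in\{1,d\}$. With probability at least $1-1/n$, we have $\|V^t-V^{t_0}\|_\infty\le C\sigma_2\sqrt{h\log n}$ for all $t$ with $|t-t_0|\le h$.*

*Proof.* Apply Lévy's maximal inequality and the Gaussian tail bound to each of the $nr\le n^2$ entries, and take a union bound. ∎
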